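\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\e}{{\mathbf e}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\ii}{{\rm i}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\errG}{{\rm err}_{\mathcal G}}
\newcommand{\errP}{{\rm err}_{\mathcal P}}

\begin{document}

\title{When do tempered distributions reduce dimension\\ better than probability measures?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In MMD-PCA a dataset is approximated, in Maximum Mean Discrepancy, by an object supported in a $k$-dimensional subspace. This object can be a probability measure or, as in Takhanov's framework, a tempered distribution. Among radial kernels valid in every dimension, $K(\x,\y)=\int e^{-s\|\x-\y\|^2}\nu(ds)$, we find all those for which the two versions always have the same optimal value. Either $K$ is Gaussian, or $\nu$ has a smooth positive density $p$ such that $-(s^2p'/p)''$ is completely monotone. Equality for infinitely many $k$ already forces this condition.

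For such kernels the optimal distribution on a subspace is a nonnegative measure, described by a hitting time of a branching process. The class contains the Mat\'ern and inverse multiquadric kernels and the energy distances. It contains $e^{-\|\x-\y\|^\alpha}$ exactly when $\alpha\le 1$ or $\alpha=2$. Outside the class the gap can be exponential. For any finite sum of two or more Gaussians of different widths, there is a dataset of $N$ points on which tempered distributions reach in dimension $O(\log N)$ an accuracy for which probability measures need dimension $\Omega(N)$.
\end{abstract}

\section{Introduction}
{\em Linear dimension reduction} can be treated as a problem of approximating one distribution by another. A dataset $\{\x_i\}_{i=1}^N\subseteq\R^n$ defines the empirical measure $\mu=\frac1N\sum_i\delta_{\x_i}$, and one looks for the closest object that is carried by a $k$-dimensional subspace. Takhanov~\cite{Takhanov} developed this view with tempered distributions as the search space. When closeness is measured by a Maximum Mean Discrepancy (MMD) $d$, see~\cite{Gretton}, he calls the task MMD-PCA.

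Two search spaces appear in that work. The task is posed over the set $\mathcal P_k$ of probability measures on $k$-dimensional subspaces. The general theory is built over the larger set $\mathcal G'_k$ of tempered distributions on such subspaces, and over its dense subset $\mathcal G_k$. Thus there are two optimal values,
\begin{equation}\label{two}
\errG(\mu,k)=\inf_{g\in\mathcal G'_k}d(\mu,g)\ \le\ \errP(\mu,k)=\inf_{q\in\mathcal P_k}d(\mu,q).
\end{equation}
We ask for which kernels they coincide on every dataset, and we call such kernels {\em exact}. For an exact kernel the positivity constraint can be dropped, and then the optimization inside a fixed subspace has a closed-form solution. For any other kernel, a tempered distribution can report a fit that no $k$-dimensional probabilistic model approaches.

{\bf The characterization.} By Schoenberg's theorem~\cite{Schoenberg}, the continuous radial kernels that are positive definite in every dimension and vanish at infinity are the mixtures
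\begin{equation}\label{kernel}
K_\nu(\x,\y)=\int_{(0,\infty)}e^{-s\|\x-\y\|^2}\nu(ds)
\end{equation}
with $\nu$ a finite measure. We also allow certain infinite $\nu$, which give the energy distances~\cite{Szekely}. Our main result, Theorem~\ref{main}, says that $\nu$ is exact if and only if it is a point mass or $\nu(ds)=p(s)ds$, where $p$ is smooth and positive and
\begin{equation}\label{cond}
-\Big(s^2\,\frac{p'(s)}{p(s)}\Big)''\quad\text{is completely monotone on }(0,\infty).
\end{equation}
No regularity of $\nu$ is assumed. If $\nu$ is not of this form, then for all but finitely many $k$ the inequality~\eqref{two} is strict on some dataset.

Condition~\eqref{cond} says that $-(s^2p)'/p$ is the Laplace exponent of a possibly killed L\'evy process without negative jumps. This process describes the solution. Each data point is projected onto the subspace, may lose a part of its mass, and is spread into a Gaussian whose variance is a hitting time (Theorem~\ref{hitting}). If the kernel is integrable over $\R^k$, then every point outside the subspace does lose mass. In that case MMD-PCA has a minimizer in $\mathcal G'_k$ but none in $\mathcal P_k$, unless the data are already $k$-dimensional (Corollary~\ref{attain}). This applies to the Gaussian kernel.

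{\bf Kernels that are not exact.} A common way to avoid choosing a bandwidth is to add several Gaussian kernels~\cite{Li}. Such a sum is never exact, and the ratio of the two errors can be exponential in $k$ (Theorem~\ref{gap}). We also treat the kernels $(\x\cdot\y)K_\nu(\x,\y)$, which are used by the approximate algorithm of~\cite{Takhanov}. Among them only the Gaussian ones are exact (Theorem~\ref{product}).

{\bf The structure of the paper.} Section~\ref{prel} fixes notation. Section~\ref{best} solves the problem on a fixed subspace and reduces exactness to the positivity of one family of distributions. Section~\ref{exact} contains the main theorem, and Section~\ref{examples} applies it to standard kernels. Section~\ref{inexact} deals with sums of Gaussians and with the kernels $(\x\cdot\y)K_\nu$. Three proofs are deferred to the appendix.

\subsection{Related work}
Projecting a measure, in an energy norm, onto the measures carried by a set is the classical operation of balayage. Tempered distributions of finite energy were introduced into this subject by Deny~\cite{Deny}. For the Riesz kernels $\|\x\|^{\alpha-n}$ with $0<\alpha\le2$, $\alpha<n$, a nonnegative measure is swept to a nonnegative measure on any closed set~\cite{Landkof,Fuglede}. These kernels are singular and tied to one ambient dimension, so they do not define an MMD between empirical measures. Pronzato and Zhigljavsky~\cite{Pronzato} give sufficient conditions, based on subharmonicity, for a signed measure of minimal energy to be a probability measure. In geostatistics the corresponding question is the positivity of kriging weights~\cite{Matheron}, which in special cases are hitting probabilities~\cite{Mondal}. We require positivity on subspaces only, but in all dimensions, and this admits a complete answer. Dimension reduction under MMD is also studied in~\cite{Broadbent}, where the approximating measure is an image of the data.

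The sufficiency half of our theorem uses known tools. Laplace transforms of hitting times were computed by Duhalde, Foucart and Ma~\cite{DFM} for branching processes with immigration, and by Vidmar~\cite{Vidmar} when the immigration is any L\'evy process without negative jumps. The proof of Theorem~\ref{hitting} is their argument, applied to a ratio of Fourier transforms of the kernel. For energy distances the resulting densities are the Poisson kernels of~\cite{Molchanov,Caffarelli}. The necessity half starts from Schoenberg's idea of letting the dimension grow~\cite{Schoenberg}. In our case the limit itself says nothing about $\nu$, and the condition comes from the correction of order $1/k$. To our knowledge, the characterization and the results of Section~\ref{inexact} are new.

\section{Preliminaries and notations}\label{prel}
The Fourier transform is $\hat T(\omega)=\int e^{-\ii\omega\cdot\x}\,T(d\x)$. A smooth function $f$ on $(0,\infty)$ is completely monotone if $(-1)^mf^{(m)}\ge0$ for all $m\geq 0$. By Bernstein's theorem this means that $f$ is the Laplace transform of a nonnegative measure on $[0,\infty)$. A {\em subprobability} is a nonnegative measure of mass at most 1.

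Let $1\le k<n$, let $\cL\subseteq\R^n$ be a $k$-dimensional subspace, and let $P$ be the orthogonal projection onto $\cL$. A tempered distribution $g$ on $\cL\cong\R^k$ is identified with the distribution $g\otimes\delta^{n-k}$ on $\cL\oplus\cL^\perp$, whose Fourier transform is $\hat g(P\omega)$. As in~\cite{Takhanov}, $\mathcal G'_k$ is the set of all such $g$, over all $\cL$. Its subsets $\mathcal G_k$ and $\mathcal P_k$ consist of Schwartz functions and of probability measures, respectively.

We call a nonzero Borel measure $\nu$ on $(0,\infty)$ {\em admissible} if $\int\min(1,s)\nu(ds)<\infty$. Let $\gamma^n_s=\mathcal N(0,2sI_n)$, so that $\int e^{-\ii\omega\cdot\x}\gamma_s^n(d\omega)=e^{-s\|\x\|^2}$. We put
\begin{equation}
\|F\|_\nu^2=\iint|F(s,\omega)|^2\,\gamma_s^n(d\omega)\,\nu(ds),\qquad d(T_1,T_2)=\|\hat T_1-\hat T_2\|_\nu ,
\end{equation}
with $d(T_1,T_2)=\infty$ if $\hat T_1-\hat T_2$ is not a locally integrable function. For finite $\nu$ this is the MMD of the kernel~\eqref{kernel}. For $\nu(ds)=s^{-1-\alpha/2}ds$, $0<\alpha<2$, it is a multiple of the energy distance, i.e. of the MMD of $-\|\x-\y\|^\alpha$.

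\begin{definition}
An admissible measure $\nu$ is {\em $k$-exact} if $\errG(\mu,k)=\errP(\mu,k)$ for every finite dataset in every $\R^n$, $n>k$. It is {\em exact} if it is $k$-exact for all $k\ge1$.
\end{definition}

\begin{lemma}\label{closure}
If $q_l$ are subprobabilities on $\R^k$ and $\hat q_l\to m$ almost everywhere, where $m$ is continuous, then $m=\hat q$ for a subprobability $q$.
\end{lemma}
\begin{proof}
Pass to a subsequence that converges vaguely to a subprobability $q$. For a Schwartz function $\phi$ we have $\int\hat q_l\phi=\int\hat\phi\,dq_l\to\int\hat\phi\,dq=\int\hat q\phi$. By dominated convergence this limit also equals $\int m\phi$.
\end{proof}

\section{The best distribution on a subspace}\label{best}
For $k\ge1$, $a\ge0$ and $\lambda>0$ let
\begin{equation}
Z_k(a,\lambda)=\int e^{-as-\lambda/s}s^{-k/2}\,\nu(ds),\qquad \theta_k(a,\lambda)=\frac{Z_k(a,\lambda)}{Z_k(0,\lambda)} .
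\end{equation}
The integral is finite because $e^{-\lambda/s}s^{-k/2}\le C\min(1,s)$. Note that $\theta_k(a,\lambda)$ is the mean of $e^{-as}$ under the probability measure $\nu_{k,\lambda}(ds)\propto e^{-\lambda/s}s^{-k/2}\nu(ds)$.

\begin{lemma}\label{theta}
Let $a>0$. The function $\theta_k(a,\cdot)$ is nonincreasing, and it is strictly decreasing unless $\nu$ is a point mass. Its limit $\theta_k(a,0)$ at zero equals 1 if and only if $\int s^{-k/2}\nu(ds)=\infty$.
\end{lemma}
\begin{proof}
The derivative in $\lambda$ is minus the covariance, under $\nu_{k,\lambda}$, of the strictly decreasing functions $e^{-as}$ and $1/s$. This gives the first claim. If the integral is finite, then $\theta_k(a,0)=\int e^{-as}s^{-k/2}d\nu\big/\int s^{-k/2}d\nu<1$. If it is infinite, then $Z_k(0,\lambda)\to\infty$ as $\lambda\to0$. Hence $\nu_{k,\lambda}([\varepsilon,\infty))\to0$ for every $\varepsilon>0$, and $\theta_k(a,0)=1$.
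\end{proof}

On $\R^k$ we define
\begin{equation}
\Theta_{k,a}(\xi)=\theta_k(a,\|\xi\|^2/4),\qquad w_k(\xi)=(4\pi)^{-k/2}Z_k(0,\|\xi\|^2/4).
\end{equation}
The function $\Theta_{k,a}$ is bounded and continuous, so it is the Fourier transform of a tempered distribution $T_{k,a}$, which we call the {\em profile}. In particular, $T_{k,0}=\delta^k$. The weight $w_k$ is the density of $\int\gamma_s^k\,\nu(ds)$. It is positive and continuous away from the origin, and we write $\|\phi\|_w^2=\int|\phi|^2w_k$.

Write $\omega=\xi+\zeta$ with $\xi\in\cL$ and $\zeta\in\cL^\perp$. Then
$$\gamma_s^n(d\omega)\,\nu(ds)=\gamma_s^{n-k}(d\zeta)\,\nu_{k,\|\xi\|^2/4}(ds)\;w_k(\xi)\,d\xi .$$
For a bounded function $F(s,\omega)$, let $m(\xi)$ be its mean over $(s,\zeta)$ under the first two factors. The bias--variance identity at each $\xi$ shows that every measurable function $\phi$ on $\cL$ satisfies
\begin{equation}\label{pyth}
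\|F-\phi\circ P\|_\nu^2=\|F-m\circ P\|_\nu^2+\|\phi-m\|_w^2 .
\end{equation}

\begin{theorem}\label{proj}
Let $\y_i=P\x_i$ and $a_i=\|\x_i-\y_i\|^2$. The unique tempered distribution on $\cL$ closest to $\mu$ is
\begin{equation}\label{gL}
g_\cL=\frac1N\sum_{i=1}^NT_{k,a_i}(\cdot-\y_i).
\end{equation}
The value $\errG(\mu,k)$ is finite, is attained, and equals the infimum of $d(\mu,\cdot)$ over $\mathcal G_k$.
\end{theorem}
\begin{proof}
The mean of $e^{-\ii\omega\cdot\x_i}$ over $\zeta$ is $e^{-\ii\xi\cdot\y_i}e^{-sa_i}$. So for $F=\hat\mu$ we have $m=\hat g_\cL$, and~\eqref{pyth} becomes
\begin{equation}\label{pyth2}
d(\mu,g)^2=d(\mu,g_\cL)^2+\|\hat g-\hat g_\cL\|_w^2 .
\end{equation}
Let $g_0$ be the standard Gaussian density on $\cL$. Then $|\hat\mu(\omega)-\hat g_0(P\omega)|\le C\min(1,\|\omega\|)$. This bound has finite $\|\cdot\|_\nu$-norm, because $\int\min(1,\|\omega\|^2)d\gamma_s^n\le\min(1,2ns)$. Hence all terms of~\eqref{pyth2} are finite for $g=g_0$, and the first claim follows. Since $C_c^\infty(\cL\setminus\{0\})$ is dense in $L_2(w_k)$, it contains approximations of $\hat g_\cL-\hat g_0$. Thus Schwartz functions $g$ make the last term of~\eqref{pyth2} arbitrarily small.

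Finally, rotating $\cL$ has the same effect on $d(\mu,g_\cL)$ as rotating $\mu$ in the opposite way. By dominated convergence, rotations of $\mu$ are continuous with respect to $d$. So $d(\mu,g_\cL)$ is continuous on the Grassmannian and attains its minimum.
\end{proof}

The next lemma describes datasets for which the choice of the subspace hardly matters. For a tempered distribution $g$ on $\R^k$ let
\begin{equation}
D_a(g)^2=\iint|\hat g(\xi)-e^{-as}|^2\,\gamma_s^k(d\xi)\,\nu(ds).
\end{equation}

\begin{lemma}\label{simplex}
Let $\mu_N$ be the uniform measure on the points $\sqrt a\,\e_1,\dots,\sqrt a\,\e_N$, where $\{\e_i\}$ is the standard basis of $\R^N$. For every $g\in\mathcal G'_k$, the quantities $d(\mu_N,g)$ and $D_a(g)$ are either both infinite or differ by at most $C_aN^{-1/2}$. Here $C_a^2=\int(1-e^{-2as})\nu(ds)$.
\end{lemma}
\begin{proof}
Under $\gamma_s^N$, the function $\hat\mu_N(\omega)=\frac1N\sum_ie^{-\ii\sqrt a\,\omega_i}$ has mean $e^{-as}$ and variance $(1-e^{-2as})/N$. So $\|\hat\mu_N-e^{-as}\|_\nu=C_aN^{-1/2}$, and the triangle inequality applies.
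\end{proof}

\begin{theorem}\label{criterion}
For a fixed $k$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\nu$ is $k$-exact;
\item[(b)] $T_{k,a}$ is a subprobability for every $a>0$;
\item[(c)] $g_\cL$ is a subprobability for every dataset and every $k$-dimensional subspace $\cL$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Let $N\to\infty$ in Lemma~\ref{simplex}. We see that the infimum of $D_a$ over probability measures equals its infimum over tempered distributions, and that it is finite. Formula~\eqref{pyth} with $F=e^{-as}$ gives
$$D_a(g)^2=D_a(T_{k,a})^2+\|\hat g-\Theta_{k,a}\|^2_w.$$
So there are probability measures $q_l$ with $\|\hat q_l-\Theta_{k,a}\|_w\to0$. A subsequence converges almost everywhere, and Lemma~\ref{closure} applies.

(b)$\Rightarrow$(c) follows from~\eqref{gL}.

(c)$\Rightarrow$(a). Let $\cL$ be an optimal subspace, and let $1-\beta$ be the mass of $g_\cL$. If $\beta=0$, there is nothing to prove. Otherwise $\int s^{-k/2}d\nu<\infty$ by Lemma~\ref{theta}, so $\nu$ is finite and $w_k$ is integrable. The probability measures $q_R=g_\cL+\beta\,\mathcal N(0,R^2I_k)$ on $\cL$ satisfy
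$$\|\hat q_R-\hat g_\cL\|_w^2\le\int e^{-R^2\|\xi\|^2}w_k(\xi)\,d\xi\to0\qquad(R\to\infty).$$
By~\eqref{pyth2}, $d(\mu,q_R)\to\errG(\mu,k)$.
\end{proof}

\begin{corollary}\label{attain}
Let $\nu$ be $k$-exact, and suppose that the data lie in no $k$-dimensional subspace. The infimum over $\mathcal P_k$ is attained if and only if $\int s^{-k/2}\nu(ds)=\infty$. For finite $\nu$ this means that $K_\nu(0,\cdot)$ is not integrable over $\R^k$.
\end{corollary}
\begin{proof}
A minimizer in $\mathcal P_k$ is also a minimizer in $\mathcal G'_k$, so it equals some $g_\cL$. The mass of $g_\cL$ is $\frac1N\sum_i\theta_k(a_i,0)$, and some $a_i$ is positive. By Lemma~\ref{theta} this mass is 1 exactly when the integral diverges. In that case the minimizer given by Theorem~\ref{proj} lies in $\mathcal P_k$. The last claim follows from $\int_{\R^k}e^{-s\|\y\|^2}d\y=(\pi/s)^{k/2}$.
\end{proof}

The profile has a second meaning. For a centered random field with covariance $K_\nu$, it gives the kriging weights of the best linear prediction from the values on $\cL$ to a point at distance $\sqrt a$ from $\cL$. So the next section also determines when all these weights are nonnegative.

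\section{Exact kernels}\label{exact}
\begin{theorem}[Characterization theorem]\label{main}
For an admissible measure $\nu$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\nu$ is exact;
\item[(ii)] $\nu$ is $k$-exact for infinitely many $k$;
\item[(iii)] $\nu$ is a point mass, or $\nu(ds)=p(s)ds$, where $p$ is smooth and positive on $(0,\infty)$ and satisfies~\eqref{cond}.
\end{enumerate}
\end{theorem}
The implication (i)$\Rightarrow$(ii) is trivial. We treat the other two in turn.

\subsection{Necessity of the condition}
{\em Informally}, in high dimension one frequency $\xi\sim\gamma_s^k$ almost determines $s$. The conditional mean of $s$ given $\xi$ is $x=\|\xi\|^2/(2k)$ plus a correction of order $1/k$, and the correction involves $p'/p$. Positivity of the profiles forces this conditional mean to be a L\'evy--Khintchine exponent. The main term $x$ is absorbed by the Gaussian part of the exponent, so the whole constraint falls on the correction.

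For $k\ge3$ let $Y_k$ be the first coordinate of a uniform point on the sphere of radius $\sqrt k$ in $\R^k$, and let $\Omega_k(x)=\E\cos(\sqrt{2x}\,Y_k)$. The following lemma is proved in Appendix~\ref{app-exact}.

\begin{lemma}\label{omega}
The function $(1-\Omega_k(x))/x$ is nonincreasing on $(0,\infty)$, and
$$\varepsilon_k=\sup_{x>0}\frac{|\Omega_k(x)-e^{-x}|}{\min(1,x^2)}\to0\qquad(k\to\infty).$$
\end{lemma}

\begin{proof}[Proof of (ii)$\Rightarrow$(iii)]
Suppose that $\nu$ is not a point mass. A dilation of $s$ amounts to a rescaling of the data, and it preserves both (ii) and (iii). So we may assume that the support of $\nu$ contains points $s_1<1<s_2$. Fix $b\in(1,s_2)$. Below, $k\ge3$ runs over the dimensions in which $\nu$ is $k$-exact, and $j=k/2$.

{\em Step 1: an integral representation.} Let
$$\psi_k(\lambda)=\int s\,\nu_{k,\lambda}(ds)=\frac{Z_{k-2}(0,\lambda)}{Z_k(0,\lambda)}=\lim_{a\to+0}\frac{1-\theta_k(a,\lambda)}{a}.$$
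This function is positive and continuous. It is nondecreasing by the covariance argument of Lemma~\ref{theta}, so it extends continuously to $\lambda=0$. By Theorem~\ref{criterion}, for $t>0$ the function $\exp(-t(1-\Theta_{k,a})/a)$ is the Fourier transform of the subprobability $e^{-t/a}\sum_{l\geq 0}(t/a)^lT_{k,a}^{\ast l}/l!$. Let $a\to+0$. By Lemma~\ref{closure}, $\exp(-t\psi_k(\|\xi\|^2/4))$ is the Fourier transform of a subprobability for every $t>0$.

Hence $\exp(\psi_k(0)-\psi_k(\|\xi\|^2/4))$ is the characteristic function of a symmetric infinitely divisible law. The L\'evy--Khintchine formula~\cite{Sato} gives
$$\psi_k(\|\xi\|^2/4)=\psi_k(0)+\xi^TA\xi+\int(1-\cos\xi\cdot\y)\,\Pi(d\y),$$
where $A$ is positive semidefinite and $\int\min(1,\|\y\|^2)d\Pi<\infty$. Put $u_k(x)=\psi_k(jx)$ and average over the sphere $\|\xi\|^2=2kx$. We obtain
\begin{equation}\label{LK}
u_k(x)=c_k+c'_kx+\int_{(0,\infty)}(1-\Omega_k(tx))\,\pi_k(dt),
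\end{equation}
where $c_k,c'_k\ge0$ and $\pi_k$ is the image of $\Pi$ under $\y\mapsto\|\y\|^2$. By Lemma~\ref{omega}, $u_k(x)/x$ is nonincreasing.

{\em Step 2: a smoothing of $\nu$.} Let
$$F_k(x)=\frac{j^{j+1}}{\Gamma(j+1)}\,x^j\,Z_{k-2}(0,jx).$$
Let $V_j$ have the gamma distribution with shape $j+1$ and rate $j$. For $\phi\in C_c(0,\infty)$ we have
$$\int\phi(x)F_k(x)\,dx=\int\E\phi(sV_j)\,s^2\,\nu(ds).$$
Here $V_j\to1$ in probability. Since $|\phi(x)|\le C\min(1,x^{-2})$ and $\E V_j^{-2}=j/(j-1)\le3$, the integrand on the right is bounded by $C\min(s^2,3)$. Therefore
\begin{equation}\label{vague}
F_k(x)\,dx\to x^2\nu(dx)\quad\text{vaguely on }(0,\infty).
\end{equation}
From $\partial_\lambda Z_{k-2}=-Z_k$ we get
\begin{equation}\label{logder}
r_k(x):=\frac{xF_k'(x)}{F_k(x)}=j\Big(1-\frac{x}{u_k(x)}\Big).
\end{equation}
By Step 1, $r_k$ is nonincreasing.

{\em Step 3: $r_k(1)$ and $r_k(b)$ are bounded.} Choose $\varrho>1$ and compact intervals $J_1\subset(0,1/\varrho]$ and $J_2\subset[\varrho b,\infty)$ whose interiors contain $s_1$ and $s_2$, respectively. We have $r_k\ge r_k(1)$ on $(0,1]$ and $r_k\le r_k(b)$ on $[b,\infty)$. Hence
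$$\int_{\varrho J_1}F_k\ \ge\ \varrho^{1+r_k(1)}\int_{J_1}F_k,\qquad\qquad\int_{J_2/\varrho}F_k\ \ge\ \varrho^{-1-r_k(b)}\int_{J_2}F_k .$$
By~\eqref{vague} the left-hand sides are bounded, and the integrals on the right have positive lower limits. So $-C\le r_k(b)\le r_k(1)\le C$ for all large $k$.

{\em Step 4: the correction converges.} Let
$$h_k(x)=j(u_k(x)-x)=\frac{x\,r_k(x)}{1-r_k(x)/j}.$$
By Step 3, $h_k(1)$ and $h_k(b)$ are bounded. For $0<t<\infty$ put
$$\Phi_k(t,x)=\frac{\Omega_k(tx)-1-x(\Omega_k(t)-1)}{\min(1,t^2)},\qquad\Phi(t,x)=\frac{e^{-tx}-1-x(e^{-t}-1)}{\min(1,t^2)},$$
and let $\Phi_k(\infty,x)=\Phi(\infty,x)=x-1$ and $\Phi(0,x)=(x^2-x)/2$. Terms linear in $x$ cancel in the difference $xh_k(1)-h_k(x)$, so~\eqref{LK} gives
\begin{equation}\label{hk}
xh_k(1)-h_k(x)=\int_{(0,\infty]}\Phi_k(t,x)\,\eta_k(dt),\qquad\eta_k=j\min(1,t^2)\,\pi_k+jc_k\delta_\infty\ge0 .
\end{equation}
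The function $\Phi$ is continuous on $[0,\infty]\times(0,\infty)$. It is positive for $x>1$, because its numerator is strictly convex in $x$ and vanishes at $x=0$ and $x=1$. Moreover, $|\Phi_k-\Phi|\le\varepsilon_k(x+\max(1,x^2))$. By Lemma~\ref{omega}, $\Phi_k(\cdot,b)$ is thus bounded below by a positive constant for all large $k$. Taking $x=b$ in~\eqref{hk}, we see that the masses of the $\eta_k$ are bounded.

Pass to a subsequence along which $h_k(1)\to\beta$ and $\eta_k\to\eta$ weakly on the compact space $[0,\infty]$. By~\eqref{hk}, $h_k$ converges locally uniformly on the whole of $(0,\infty)$ to
$$h(x)=\beta x-\int_{[0,\infty]}\Phi(t,x)\,\eta(dt).$$
The function $-h''(x)=\int_{[0,\infty)}\max(1,t^2)\,e^{-tx}\,\eta(dt)$ is completely monotone.

{\em Step 5: identification of $\nu$.} We have $u_k=x+h_k/j\to x$ locally uniformly. So~\eqref{logder} gives $(\log F_k)'=h_k/(xu_k)\to h/x^2$, and
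$$\frac{F_k(x)}{F_k(1)}\to\exp\int_1^x\frac{h(y)}{y^2}\,dy$$
locally uniformly. The limit in~\eqref{vague} is nonzero and locally finite, so $F_k(1)$ tends to some $C\in(0,\infty)$. Therefore $\nu$ has the density $p(s)=Cs^{-2}\exp\int_1^sh(y)y^{-2}dy$. It is smooth and positive, and $s^2p'/p=h-2s$. This proves~\eqref{cond}.
\end{proof}

\subsection{Sufficiency of the condition and the form of the solution}
If $\nu$ is a point mass at $s_0$, then $T_{k,a}=e^{-as_0}\delta^k$, and $\nu$ is exact by Theorem~\ref{criterion}. Let now $\nu(ds)=p(s)ds$ be admissible and satisfy~\eqref{cond}. Put $\Psi=-(s^2p)'/p$. In Appendix~\ref{app-exact} we check that
\begin{equation}\label{Psi}
\Psi(s)=-\varkappa+\beta s+cs^2+\int_{(0,\infty)}\big(e^{-st}-1+st\,{\mathbf 1}_{t\le1}\big)\,\pi(dt),
\end{equation}
where $\varkappa,c\ge0$, $\beta\in\R$ and $\int\min(1,t^2)\pi(dt)<\infty$. So there is a L\'evy process $X$ without negative jumps such that $\E e^{-sX_t}=e^{t(\Psi(s)+\varkappa)}$. Take an independent standard Brownian motion $W$ and consider the equation
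\begin{equation}\label{sde}
dA_t=\sqrt{2A_t}\,dW_t+dX_t-\tfrac k2\,dt,\qquad A_0=a>0 .
\end{equation}
This is a branching process with migration in the sense of~\cite{Vidmar}. For $0<\varepsilon<a$ the coefficients are Lipschitz on $[\varepsilon,\infty)$, so the solution exists and does not explode up to $\tau_\varepsilon=\inf\{t:A_t\le\varepsilon\}$. Let $\tau=\lim_{\varepsilon\to+0}\tau_\varepsilon\in(0,\infty]$.

\begin{theorem}\label{hitting}
For all $\lambda>0$ we have $\theta_k(a,\lambda)=\E e^{-(\lambda+\varkappa)\tau}$. Consequently,
\begin{equation}
T_{k,a}=\E\big[e^{-\varkappa\tau}\,\mathcal N(0,\tfrac\tau2I_k);\ \tau<\infty\big].
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app-exact}. The right-hand side is a subprobability, so Theorem~\ref{criterion} gives (iii)$\Rightarrow$(i). This completes the proof of Theorem~\ref{main}.

One may think of $A_t$ as the squared distance to $\cL$ of a particle that starts at a data point and moves along $\cL$ as a Brownian motion. The measure $g_\cL$ records where the particles land. A particle is lost if it is killed, which happens at rate $\varkappa$, or if it never reaches $\cL$.

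\section{Examples of kernels}\label{examples}
{\bf The Gaussian kernel.} For $K(\x,\y)=e^{-s\|\x-\y\|^2}$ we have $g_\cL=\frac1N\sum_ie^{-sa_i}\delta_{\y_i}$. Therefore MMD-PCA over probability measures is the following task on the Grassmannian:
$$\errP(\mu,k)^2=\min_{\cL}\frac1{N^2}\sum_{i,l=1}^N\Big(e^{-s\|\x_i-\x_l\|^2}-e^{-s(\|\y_i-\y_l\|^2+a_i+a_l)}\Big).$$

{\bf Mat\'ern kernels, inverse multiquadrics and energy distances.} Let $p(s)=s^{-1-\rho}e^{-b/s-cs}$ with $b,c\ge0$. Then $-(s^2p'/p)''=2c$, so every admissible measure of this form is exact. Up to constant factors this family includes
\begin{itemize}
\item the Mat\'ern kernels ($c=0$, $b>0$, $\rho>0$), among them the Laplace kernel ($\rho=\frac12$);
\item the kernels $(c+\|\x-\y\|^2)^{\rho}$ ($b=0$, $c>0$, $\rho<0$), among them the Poisson kernel;
\item the energy distances ($b=c=0$, $0<\rho<1$).
\end{itemize}
If $c=0$, the substitution $s=(\lambda+b)/v$ gives $\theta_k(a,\lambda)=\E e^{-(\lambda+b)a/V}$, where $V$ has the gamma distribution with shape $\frac k2+\rho$ and rate 1. For the usual energy distance ($b=0$, $\rho=\frac12$) the profile is therefore the probability density proportional to $(a+\|\y\|^2)^{-k-1/2}$.

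{\bf Rapidly decaying kernels.} There are no exact kernels between exponential and Gaussian decay.
\begin{corollary}\label{decay}
If $\nu$ is finite and exact, then either $K_\nu$ is Gaussian or $K_\nu(\x,\y)\ge c\,e^{-C\|\x-\y\|}$ for some $c,C>0$.
\end{corollary}
\begin{proof}
In the non-Gaussian case $\Psi$ is convex, so $\Psi\ge-C$ on $(0,1]$ for some $C>0$. Thus $(\log s^2p)'\le C/s^2$, and $p(s)\ge p(1)e^{-C/s}$ on $(0,1]$. For $r=\|\x-\y\|\ge2$, integration over $s\in[1/r,2/r]$ gives $K_\nu(\x,\y)\ge p(1)r^{-1}e^{-(2+C)r}$. For $r\le 2$ the kernel is bounded below by a positive constant.
\end{proof}

{\bf Powered exponential kernels.} The kernel $e^{-\|\x-\y\|^\alpha}$, $0<\alpha<2$, corresponds to the positive stable law of index $\alpha/2$.
\begin{corollary}
For $0<\alpha\le2$, the kernel $e^{-\|\x-\y\|^\alpha}$ is exact if and only if $\alpha\le1$ or $\alpha=2$.
\end{corollary}
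\begin{proof}
The case $\alpha=2$ is Gaussian, and $1<\alpha<2$ is excluded by Corollary~\ref{decay}. Let $\alpha\le1$. Bosch and Simon~\cite{Bosch} proved that a positive stable density $p$ of index at most $\frac12$ is hyperbolically completely monotone~\cite{Bondesson}. This means that $p$ is a pointwise limit of functions $f(s)=Cs^{\beta-1}\prod_{i}(1+y_is)^{-c_i}$, where the product is finite and the parameters are positive. For such $f$ the function
$$-(s^2f'/f)''=\sum_i\frac{2c_iy_i}{(1+y_is)^3}$$
is completely monotone. The functions $\log f$ are concave in $\log s$, and $p$ is smooth and positive. So the convergence $\log f\to\log p$ is locally uniform, and all derivatives converge in the sense of distributions. The sign conditions in~\eqref{cond} therefore pass to $p$.
\end{proof}

{\bf Sums of kernels.} Exactness is not preserved by addition. By Theorem~\ref{main}, a finite sum of two or more Gaussians of different widths is not exact. The same holds for Laplace kernels. Indeed, if $p(s)=s^{-3/2}\sum_lc_le^{-b_l/s}$ with $c_l>0$ and distinct $b_l$, then $s^2p'/p=-\frac32s+\min_lb_l+B(s)$, where $B>0$ and $B(s)=o(s)$ as $s\to0$. Such a function $B$ is not concave, so~\eqref{cond} fails.

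\section{Two families of inexact kernels}\label{inexact}
\subsection{Sums of Gaussians}
For any finite $\nu$ and any dataset, the empirical measure of $k$ independent draws from $\mu$ has mean squared error at most $K_\nu(0,0)/k$. So $\errP(\mu,k)=O(k^{-1/2})$. For a sum of Gaussians, probability measures can be stuck at this rate while the error of tempered distributions falls exponentially.

\begin{theorem}\label{gap}
Let $\nu=\sum_{l=1}^Mc_l\delta_{s_l}$, where $M\ge2$, $c_l>0$ and $s_1<\dots<s_M$. Let $\mu_N$ be the uniform measure on the standard basis of $\R^N$. There are $c,C>0$ and $\varrho\in(0,1)$, depending only on $\nu$, such that for $1\le k<N$
\begin{equation}
\errG(\mu_N,k)\le C\big(\varrho^k+N^{-1/2}\big),\qquad\errP(\mu_N,k)\ge c\,k^{-1/2}-CN^{-1/2}.
\end{equation}
In particular, an error $O(N^{-1/2})$ is reached in $\mathcal G_k$ with $k=O(\log N)$, whereas in $\mathcal P_k$ it requires $k=\Omega(N)$.
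\end{theorem}
\begin{proof}
By Lemma~\ref{simplex} it is enough to estimate $D_1$. Let $f_s$ be the density of $\gamma_s^k$. Split $\R^k$ into Borel sets $B_1,\dots,B_M$ so that on $B_l$ the largest of $f_{s_1},\dots,f_{s_M}$ is $f_{s_l}$. Define $g$ by $\hat g=\sum_le^{-s_l}{\mathbf 1}_{B_l}$. For $m\ne l$ we have the Bhattacharyya bound
$$\gamma^k_{s_l}(B_m)\le\int\sqrt{f_{s_l}f_{s_m}}=\Big(\frac{2\sqrt{s_ls_m}}{s_l+s_m}\Big)^{k/2}.$$
Hence $D_1(g)^2\le\sum_lc_l\sum_{m\ne l}\gamma^k_{s_l}(B_m)\le C^2\varrho^{2k}$.

For the lower bound we use the Cram\'er--Rao argument. Let $q$ be a probability measure on $\R^k$, and put
$$\phi(s)=\int\hat q\,d\gamma_s^k=\int e^{-s\|\y\|^2}q(d\y),\qquad\sigma_l^2=\int|\hat q-e^{-s_l}|^2\,d\gamma_{s_l}^k .$$
Then $|\phi(s_l)-e^{-s_l}|\le\sigma_l$. Under $\gamma_s^k$, the function $\partial_s\log f_s=\frac{\|\xi\|^2}{4s^2}-\frac k{2s}$ has mean 0 and variance $k/(2s^2)$. By the Cauchy--Schwarz inequality,
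$$|\phi'(s_1)|=\Big|\int(\hat q-e^{-s_1})\,\partial_s\log f_s\big|_{s=s_1}\,d\gamma^k_{s_1}\Big|\le\frac{\sigma_1}{s_1}\sqrt{\frac k2}.$$
Since $q\ge0$, the function $\phi$ is convex, and $\phi(s_1)-\phi(s_2)\le(s_2-s_1)|\phi'(s_1)|$. Therefore
$$e^{-s_1}-e^{-s_2}\le\sigma_1+\sigma_2+\frac{s_2-s_1}{s_1}\sqrt{\frac k2}\,\sigma_1 .$$
This gives $D_1(q)^2\ge c_1\sigma_1^2+c_2\sigma_2^2\ge c^2/k$.
\end{proof}

\subsection{Kernels with a linear factor}
The approximate algorithm of~\cite{Takhanov} works with kernels $(\x\cdot\y)H(\x,\y)$, and it is tested there with Gaussian, Laplace and Poisson $H$. For $H=K_\nu$ with finite $\nu$, the corresponding MMD is
\begin{equation}
d_\ast(T_1,T_2)^2=\sum_{l=1}^nd(x_lT_1,x_lT_2)^2 .
\end{equation}
All three choices of $H$ are exact, but only the first stays exact after the multiplication.

\begin{theorem}\label{product}
Let $\nu$ be finite. If $\nu$ is a point mass, then the infima of $d_\ast(\mu,\cdot)$ over $\mathcal G'_k$ and over $\mathcal P_k$ coincide for every dataset and every $k$. Otherwise they differ for $k=1$ and some dataset.
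\end{theorem}
The proof is given in Appendix~\ref{app-product}.

\section{Conclusions}
For radial kernels valid in all dimensions, condition~\eqref{cond} decides whether passing from probability measures to tempered distributions changes the value of MMD-PCA. For most standard single kernels it does not, and the problem reduces to a search over subspaces with the explicit inner solution~\eqref{gL}. For sums of Gaussians it can change the required dimension exponentially. Two cases are not classified here: kernels that are positive definite only up to some dimension, and $k$-exactness for one fixed $k$. For the latter, Theorem~\ref{criterion} gives a criterion but no explicit description of $\nu$.

\appendix
\section{Proofs for Section~\ref{exact}}\label{app-exact}
\subsection{Proof of Lemma~\ref{omega}}
\begin{proof}
Let $R$ be the length of the vector formed by the first three coordinates of the random point. Its direction is uniform and independent of $R$. By Archimedes' theorem, $Y_k$ has the law of $RU$, where $U$ is uniform on $[-1,1]$ and independent of $R$. So $\Omega_k(x)=\E[\sin z/z]$ with $z=\sqrt{2x}\,R$, and it is enough to show that $(1-\sin z/z)/z^2$ is nonincreasing for $z>0$. Its derivative is $-(z(2+\cos z)-3\sin z)/z^4$. This is nonpositive by the Cusa--Huygens inequality, which follows from
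$$\Big(z-\frac{3\sin z}{2+\cos z}\Big)'=\frac{(1-\cos z)^2}{(2+\cos z)^2}\ge0 .$$

For the second claim, note that the density of $Y_k$ is proportional to $(1-y^2/k)^{(k-3)/2}$ on $|y|<\sqrt k$. It converges pointwise, hence in $L_1$, to the standard Gaussian density. So $\Omega_k(x)\to e^{-x}$ uniformly on $[0,\infty)$. Next, $\E Y_k^2=1$, $\E Y_k^4=3k/(k+2)$ and $\E Y_k^6\le15$. Taylor's formula gives
$$\Big|\Omega_k(x)-1+x-\frac{k}{k+2}\,\frac{x^2}2\Big|\le\frac{x^3}6,\qquad\text{so}\qquad\frac{|\Omega_k(x)-e^{-x}|}{x^2}\le\frac1{k+2}+\frac x3 .$$
Fix $x_0\in(0,1)$. We use this bound for $x\le x_0$ and the uniform convergence for $x>x_0$. Thus $\limsup\varepsilon_k\le x_0/3$, and $x_0$ is arbitrary.
\end{proof}

\subsection{Proof of formula~\eqref{Psi} and Theorem~\ref{hitting}}
\begin{proof}
We have $\Psi=-s^2p'/p-2s$, so $\Psi''$ is completely monotone. In particular, $\Psi$ is convex and has a limit $\Psi(+0)\in(-\infty,\infty]$. Suppose that $\Psi\ge\varepsilon>0$ near zero. Then $(\log s^2p)'\le-\varepsilon/s^2$, so $s^2p(s)\ge Ce^{\varepsilon/s}$ near zero, which contradicts admissibility. Hence $\varkappa=-\Psi(+0)\in[0,\infty)$.

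By Bernstein's theorem, $\Psi''(s)=2c+\int_{(0,\infty)}t^2e^{-st}\pi(dt)$ with $c\geq 0$ and $\pi\ge0$. The integrals
$$\int_\varepsilon^1(s-\varepsilon)\Psi''(s)\,ds=\Psi(\varepsilon)-\Psi(1)+(1-\varepsilon)\Psi'(1)$$
are bounded as $\varepsilon\to0$. So $\int_0^1s\Psi''(s)ds<\infty$. By Fubini's theorem, $\int\big(\int_0^tve^{-v}dv\big)\pi(dt)<\infty$, which means that $\int\min(1,t^2)\pi(dt)<\infty$. The two sides of~\eqref{Psi} now have the same second derivative and the same limit at zero, so they agree for a suitable $\beta$. It follows that $|\Psi(s)|\le C(1+s^2)$.

The rest follows the argument of~\cite{DFM,Vidmar}. Let $j=k/2$. The generator of~\eqref{sde} is
$$\mathcal Af(a)=(a+c)f''(a)-(j+\beta)f'(a)+\int\big(f(a+t)-f(a)-tf'(a){\mathbf 1}_{t\le1}\big)\pi(dt).$$
It multiplies the function $a\mapsto e^{-as}$ by $as^2+js+\Psi(s)+\varkappa$. Fix $\lambda>0$ and let $f(a)=Z_k(a,\lambda)$. This function is bounded and continuous on $[0,\infty)$ and smooth on $(0,\infty)$. For $a>0$ we may apply $\mathcal A$ under the integral sign, because all terms are dominated by $C(1+s^2)e^{-as-\lambda/s}s^{-j}p(s)$. With $Q(s)=e^{-as-\lambda/s}s^{2-j}p(s)$ we obtain
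$$\mathcal Af(a)-(\lambda+\varkappa)f(a)=\int_0^\infty\big(as^2+js+\Psi(s)-\lambda\big)e^{-as-\lambda/s}s^{-j}p(s)\,ds=-\int_0^\infty Q'(s)\,ds .$$
Since $Q'$ is integrable, $Q$ has limits at $0$ and at $\infty$. Since $Q(s)/s$ is integrable, both limits are zero. Thus $\mathcal Af=(\lambda+\varkappa)f$ on $(0,\infty)$.

The process $A$ has no negative jumps. So it stays in $[\varepsilon,\infty)$ up to time $\tau_\varepsilon$, and $A_{\tau_\varepsilon}=\varepsilon$ if $\tau_\varepsilon<\infty$. By It\^o's formula, $e^{-(\lambda+\varkappa)(t\wedge\tau_\varepsilon)}f(A_{t\wedge\tau_\varepsilon})$ is a local martingale. It is bounded, hence a martingale. Letting $t\to\infty$ gives
$$f(a)=f(\varepsilon)\,\E e^{-(\lambda+\varkappa)\tau_\varepsilon}.$$
Letting $\varepsilon\to0$ gives $\theta_k(a,\lambda)=f(a)/f(0)=\E e^{-(\lambda+\varkappa)\tau}$. The formula for $T_{k,a}$ follows, because $e^{-\tau\|\xi\|^2/4}$ is the Fourier transform of $\mathcal N(0,\frac\tau2I_k)$.
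\end{proof}

\section{Proof of Theorem~\ref{product}}\label{app-product}
\begin{proof}
Let $\nu$ be a point mass at $s$. The distance $d_\ast$ is rotation invariant, so we may assume that $\cL$ is spanned by the first $k$ coordinate vectors. For $l>k$ and any $g$ on $\cL$ we have $x_lg=0$, so these terms of $d_\ast(\mu,g)^2$ do not depend on $g$. For $l\le k$, formula~\eqref{pyth} shows that the distribution on $\cL$ closest to $x_l\mu$ is $\frac1N\sum_i(\y_i)_le^{-sa_i}\delta_{\y_i}=x_lg_\cL$. Hence $g_\cL$ minimizes $d_\ast(\mu,\cdot)$ on $\cL$. Adding its missing mass at the origin changes no $x_lg_\cL$ and gives a probability measure.

Conversely, suppose that for $k=1$ the two infima coincide on every dataset. Fix $u>0$ and take the points $\x_i=u\e_0+\e_i$, $1\le i\le N$, in $\R^{N+1}$. Let $V(s,\omega)=ue^{-\ii u\omega_0-s}\e_0$. As in Lemma~\ref{simplex}, the vector function $\widehat{\x\mu}=\frac1N\sum_i\x_ie^{-\ii\omega\cdot\x_i}$ satisfies
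$$\|\widehat{\x\mu}-V\|_\nu^2\le K_\nu(0,0)\,(u^2+1)/N .$$
Let $\bv$ be a unit vector, with its sign chosen so that $c=\bv\cdot\e_0\in[0,1]$. Let $z$ be the coordinate on the line $\R\bv$. For $g$ on this line, $\widehat{\x g}(\omega)=\widehat{zg}(\bv\cdot\omega)\,\bv$. Applying~\eqref{pyth} to $F=\bv\cdot V$, we get
\begin{equation}\label{line}
\|V-\widehat{\x g}\|_\nu^2=\|V\|_\nu^2-\|m_c\|_w^2+\|\widehat{zg}-m_c\|_w^2,\qquad m_c(\xi)=cu\,e^{-\ii cu\xi}\,\Theta_{1,\,1+(1-c^2)u^2}(\xi).
\end{equation}
The right-hand side does not depend on $N$. Since $|m_c|\le c|m_1|$, its minimum over $c$ and tempered $g$ equals $\|V\|_\nu^2-\|m_1\|_w^2$. It is attained at $c=1$ and $\hat g(\xi)=-\ii\int_0^\xi m_1$.

Letting $N\to\infty$, we find numbers $c_l$ and probability measures $q_l$ on $\R$ along which~\eqref{line} tends to this minimum. Then $c_l\to1$ and $\|\widehat{zq_l}-m_{c_l}\|_w\to0$. By dominated convergence, $\|m_{c_l}-m_1\|_w\to0$. The weight $w_1$ is bounded away from zero on bounded sets, so $\widehat{zq_l}\to m_1$ in $L_2$ on every bounded interval. Note that $m_1$ is the Fourier transform of $uT(\cdot-u)$, where $T=T_{1,1}$ does not depend on $u$.

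Let $\chi\ge0$ be a Schwartz function whose Fourier transform has compact support. Testing against $z\chi(z-u)$, we obtain
$$0\le\int z^2\chi(z-u)\,q_l(dz)\to u\,\langle T,(z+u)\chi(z)\rangle .$$
This holds for every $u>0$. Dividing by $u$ and letting $u\to0$ gives $\langle zT,\chi\rangle\ge0$. The distribution $zT$ is odd and $\chi(-z)$ is also allowed, so $\langle zT,\chi\rangle=0$. Apply this to all translates and dilates of one nonzero $\chi$. Since $\hat\chi(0)>0$, we get $\widehat{zT}=0$. Thus $\Theta_{1,1}$ is constant, and by Lemma~\ref{theta} the measure $\nu$ is a point mass.
\end{proof}

\end{document}
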